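# Depth-weighted sparse multivariate regression and the trade-off between outliers, responses and sample size

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Data depth; exact fit; group LASSO; robust regression; statistical queries.

*MSC 2020:* Primary 62J07; secondary 62F35, 68Q17

**Abstract:** Consider a regression of $q$ responses on $p$ predictors, at most $k$ of which are relevant, when a fraction $\varepsilon$ of the $n$ observations is replaced arbitrarily. Known polynomial-time methods that tolerate a constant $\varepsilon$ need about $k^2$ observations, although order $k\log p$ suffice with unlimited computation. We show that several responses reduce this cost. Assume that the predictors are sub-Gaussian and well conditioned, that $\varepsilon$ is below a small constant, and that $n\gtrsim k\log p$. For every sparse coefficient matrix, the error of a re-weighted, depth-weighted LASSO then has at most $O(\varepsilon^2k^2\log p/n)$ singular values above a constant multiple of the root mean square noise norm. The estimator is computed by a sequence of convex programs. Without noise, it recovers every coefficient matrix whose nonzero rows are in general position from $O\{(k+\varepsilon^2k^2/q)\log p\}$ observations. For normal data with small positive noise and $k\le p^{1/4}$, a statistical query lower bound matches the bound on the singular values up to logarithmic factors. We also show that, when $p\gg n\log n$, one outlier defeats the least squares LASSO with any orthogonally invariant weights, including those based on spatial depth.

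## 1. INTRODUCTION

Let predictors $x_i^\circ\in\mathbb R^p$ and responses $y_i^\circ\in\mathbb R^q$ be related by

$$y_i^\circ=B^\top x_i^\circ+e_i,\qquad 1\le i\le n, \tag{1}$$

where the $p\times q$ matrix $B$ has at most $k$ nonzero rows. An intercept is included by taking one predictor to be constant. The observed pairs $(x_i,y_i)$ agree with $(x_i^\circ,y_i^\circ)$ on an unknown set $G$ of at least $(1-\varepsilon)n$ indices. The other pairs are arbitrary, so both vertical outliers and bad leverage points can occur. Either of $p$ and $q$ may exceed $n$.

Dutta & Genton (2017) proposed weighting each observation by its spatial depth, fitting a multi-response LASSO, and re-weighting by the Mahalanobis distances of the residuals. Their evidence for the sparse case was numerical, and their method was most useful when there was more than one response. This raises two questions. Can depth weights make the LASSO robust when $p\gg n$? Does a multivariate response make the problem easier?

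For one response there is a well-known computational obstacle. Maximizing regression depth tolerates a constant $\varepsilon$ with order $k\log p$ observations (Gao, 2020). However, no polynomial-time algorithm is known for this estimator or for sparse least trimmed squares (Alfons, Croux, & Gelper, 2013). At a comparable sample size, the efficient method of Chen, Caramanis, & Mannor (2013) tolerates $\varepsilon$ of order $k^{-1/2}$, up to logarithms. Efficient methods for constant $\varepsilon$ use about $k^2$ observations (Balakrishnan et al., 2017; Liu et al., 2020; Sasai & Fujisawa, 2022; Liu & Novikov, 2024). Brennan & Bresler (2020) showed that quadratic growth is necessary under a variant of the planted clique conjecture. Related bounds for dense problems are due to Diakonikolas et al. (2025) and Adil et al. (2026).

Responses with a common support are known to help when there are no outliers (Obozinski, Wainwright, & Jordan, 2011; Davies & Eldar, 2012). To our knowledge, their effect on the quadratic obstacle has not been determined.

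Our main result shows that this obstacle concerns only a limited number of linear combinations of the responses. Take well-conditioned sub-Gaussian predictors, small $\varepsilon$ and $n\gtrsim k\log p$. We construct an efficient estimator whose error matrix has numerical rank at most of order

$$\varepsilon^2k^2\log p/n,$$

whatever $B$ and $q$ may be. Missing many relevant predictors produces an error of high rank if the rows of $B$ are in general position. In the noiseless case this gives exact recovery with

$$n\asymp\Big(k+\frac{\varepsilon^2k^2}{q}\Big)\log p .$$

At $n\asymp k\log p$, the tolerated fraction of outliers therefore grows from order $k^{-1/2}$ to order $(q/k)^{1/2}$. It reaches a constant when $q$ is proportional to $k$. For $k\le p^{1/4}$ and small positive noise, statistical query algorithms with polynomially many queries cannot improve the rank bound by more than logarithmic factors.

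Section 2 shows why the usual depths fail and introduces new weights. Section 3 gives the re-weighted estimator and the main theorem. The lower bound is in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2. SPARSE REGRESSION AND DATA DEPTH

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The sum of the absolute entries of $A$ is $\|A\|_1$, and the sum of its row lengths is $\|A\|_{2,1}$. The matrix $A_J$ keeps the rows in $J$ and sets the others to zero. The rows of $B$ are $b_1,\dots,b_p$. Throughout, $p\ge3$, $1\le k\le p$, and

$$\eta=\sqrt{\frac{\log p}{n}},\qquad Q_e=\frac1n\sum_{i\in G}e_ie_i^\top,\qquad \sigma^2=\operatorname{tr}Q_e .$$

The $x_i^\circ$ are independent copies of a vector $X$ such that, for all unit vectors $v$,

$$E\exp\{(v^\top X)^2/4\}\le2\quad\text{and}\quad E(v^\top X)^2\ge1/\kappa . \tag{2}$$

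An example is $N(0,\Sigma)$ with unknown $\Sigma$ satisfying $I/\kappa\preceq\Sigma\preceq I$, with or without an added constant predictor. The errors are arbitrary unless stated otherwise. The positive constants $\varepsilon_0$, $\nu$ and $C$ depend only on $\kappa$, and $C$ may change between appearances. The absolute constant $K$ comes from Lemma 1.

### 2.1. Orthogonally Invariant Weights

Weights that are invariant under orthogonal transformations of the predictors depend only on the responses and the inner products $x_i^\top x_j$. This covers weights based on spatial depth or on any affine invariant depth.

**Proposition 1.** *Let $q=1$, $X\sim N(0,I_p)$ and $y_i^\circ=\beta^\top x_i^\circ$, with $\beta$ nonrandom and $|\beta|=1$. Suppose that $n\to\infty$ and $p/(n\log n)\to\infty$. Let $w_i\ge0$ be any orthogonally invariant weights, at least two of them positive. Then one predictor vector can be replaced so that every minimizer of*

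$$\sum_i w_i(y_i-\alpha-b^\top x_i)^2+\operatorname{pen}(b)$$

*satisfies $|b-\beta|\ge2^{-1/2}-o_P(1)$. This holds simultaneously for all penalties that are minimized at $b=0$.*

The proposition applies to the first-stage estimator LASSO-SPD of Dutta & Genton (2017), however it is tuned, even for $k=1$. Tyler (2010) found a related degeneracy of affine invariant statistics in high dimensions.

### 2.2. A Depth Adapted to Sparsity

Our weights use the coordinate system and the current fit. The procedure takes as input $k$ and a set $J_0$ of at most $k$ predictors, which is empty until Section 3. Start with $D\equiv1$, and put $w_i=D(x_i)$ throughout.

**Step 1.** Compute

$$\bar B\in\arg\min_A\ \frac1n\sum_{i=1}^nw_i|y_i-A^\top x_i|+3K\eta\|A\|_{2,1}. \tag{3}$$

Let $J_1$ index the $k$ longest rows of $\bar B$, and put $J=J_0\cup J_1$.

**Step 2.** Look for a pair $(M,\phi)$ with $n^{-1}\sum_iw_ix_i^\top Mx_i>2K\phi$ among the following:

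1. any $M\succeq0$, with $\phi=\operatorname{tr}M+\eta\|M\|_1$;
2. $M=vv^\top$ for a unit vector $v$ supported on $J$, with $\phi=2$;
3. $M=AA^\top$ for $A=\bar B_{J^c}$, with $\phi=\|A\|_F^2+\eta^2\|A\|_{2,1}^2$.

**Step 3.** If there is no such pair, return $\tilde B=\bar B_{J_1}$. Otherwise multiply $D(x)$ by

$$\Big(1-\frac{x^\top Mx}{\max_{i:w_i>0}x_i^\top Mx_i}\Big)_+$$

and return to Step 1.

The function $D$ is symmetric and log-concave. It therefore has convex central regions and gives a centre-outward ordering.

Each update sets a positive weight to zero, so there are at most $n+1$ passes. A pass needs a second-order cone program, a semidefinite program and an eigendecomposition. We treat these standard computations as exact.

The semidefinite relaxation is that of d'Aspremont et al. (2007), used for robust estimation by Balakrishnan et al. (2017). The update is the usual filter (Diakonikolas & Kane, 2023). Pensia, Jog, & Loh (2020) and Sasai & Fujisawa (2022) also clean the predictors before minimizing a robust loss, and the scale-free penalty follows Wang (2013).

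The point of the three tests is that they divide the error into parts. Tests 2 and 3 control the parts located by the current fit. The relaxation, which causes the quadratic sample size in earlier work, is needed only for the missed rows of $B$ itself.

### 2.3. Error Bounds

Let $\omega$ be the largest eigenvalue of the matrix with entries $|b_i^\top b_j|/(|b_i||b_j|)$, indexed by the nonzero rows of $B$. Always $\omega\le k$. For one response, $\omega$ is the number of nonzero coefficients. If the rows have independent uniform directions, then $\omega\le1+Ck(\log p/q)^{1/2}$ with high probability, whatever their lengths.

**Theorem 1.** *Assume (2), $\varepsilon\le\varepsilon_0$ and $n\ge C(k+\varepsilon^2\omega^2)\log p$.*

*(a) With probability at least $1-1/p$, for all errors and replacements, $\|\tilde B-B\|_F\le C\sigma$.*

*(b) Suppose that the errors are independent of the predictors and are independent copies of $\zeta\xi$, where $\xi\sim N(0,\Sigma_e)$ and $\zeta\ge0$ are independent. Suppose that $\sigma_0=\operatorname{median}(\zeta)(\operatorname{tr}\Sigma_e)^{1/2}>0$. Then with probability at least $1-2/p$, for all replacements,*

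$$\|\tilde B-B\|_F^2\le C\sigma_0^2\Big(\frac{k\log p}{n}+\varepsilon+\varepsilon\omega\sqrt{\frac{\log p}{n}}\Big).$$

Part (b) includes multivariate Cauchy errors. The procedure does not use $\varepsilon$, $\omega$ or the error scale.

## 3. RE-WEIGHTED SPARSE MULTIVARIATE REGRESSION

### 3.1. Re-Weighting by Regularized Mahalanobis Distances

Nearly parallel rows make $\omega$ close to $k$, and Theorem 1 then gains nothing from the extra responses. We remove the dependence on angles by repeatedly standardizing the residuals.

Fix a resolution $\tau>0$ and put $h=\lceil(1-\varepsilon_0)n\rceil$. The state consists of a fit $\hat B$ with at most $k$ nonzero rows and a set $H$ of $h$ observations. Initially $\hat B=0$, and $H$ indexes the $h$ shortest responses. Define

$$r_i=y_i-\hat B^\top x_i,\qquad Q=\frac1n\sum_{i\in H}r_ir_i^\top,\qquad V=Q+\tau^2I_q .$$

One round consists of the following operations.

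1. Apply Section 2.2 to all the pairs $(x_i,V^{-1/2}y_i)$, with $J_0$ the set of nonzero rows of $\hat B$. Multiply the output on the right by $V^{1/2}$ to obtain $B^+$.
2. Let $H^+$ index the $h$ residuals $r_i^+$ of $B^+$ with the smallest distances $|V^{-1/2}r_i^+|$. Put $Q^+=n^{-1}\sum_{i\in H^+}r_i^+r_i^{+\top}$.
3. If $\operatorname{tr}(Q^+V^{-1})>\operatorname{tr}(QV^{-1})-\nu$, stop and return $\hat B$. Otherwise replace $(\hat B,H)$ by $(B^+,H^+)$.

These rounds adapt the concentration steps of Rousseeuw & Van Driessen (1999) and Agulló, Croux, & Van Aelst (2008), with the regularization of Boudt et al. (2020). They decrease $\log\det V$, which Fazel, Hindi, & Boyd (2003) used as a surrogate for rank.

### 3.2. The Rank of the Error

Let $\operatorname{rank}_\tau(A)$ be the number of singular values of $A$ that are at least $\tau$.

**Theorem 2.** *Assume (2), $\varepsilon\le\varepsilon_0$ and $n\ge Ck\log p$. With probability at least $1-1/p$, the following holds simultaneously for all $q$, all $B$ with at most $k$ nonzero rows, all errors and replacements, and all $\tau>0$ with $\tau^2\ge\|Q_e\|_{\rm op}$. The procedure stops within*

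$$1+\frac q\nu\log\Big(1+\frac{1}{n\tau^2}\sum_{i\in G}|y_i|^2\Big)$$

*rounds. If $m\le k$ is the number of rows that are nonzero in $B$ and zero in $\hat B$, then*

$$\operatorname{rank}_\tau(\hat B-B)\le C\Big(\frac{\varepsilon^2m^2\log p}{n}+\frac{\sigma^2}{\tau^2}\Big). \tag{4}$$

The left side is an integer. The last term can therefore be dropped, after enlarging $C$, when $\tau$ is a sufficiently large multiple of $\sigma$. In that case there is a subspace of $\mathbb R^q$ of codimension at most $C\varepsilon^2k^2\log p/n$ on which $|(\hat B-B)z|\le\tau|z|$.

The idea behind (4) is as follows. To hide $r$ response directions, the outliers must raise the variance by about $1/\varepsilon$ throughout an $r$-dimensional subspace of the relevant predictors. The projection onto that subspace has trace $r$, but its $\ell_1$ norm is at most $k\sqrt r$. A similar norm comparison is used in sparse subspace estimation (Vu et al., 2013). Test 1 thus compares a signal of size $r/\varepsilon$ with a sampling error of size $\eta k\sqrt r$. The signal dominates once $r\gg\varepsilon^2k^2\eta^2$.

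### 3.3. Variable Selection and Exact Fit

Define $\psi_\tau=\max_T|T|^2/\operatorname{rank}_\tau(B_T)$, where $T$ ranges over the nonempty sets of nonzero rows of $B$. These rows are in *general position* if every set of at most $q$ of them is linearly independent. In that case, let $\tau_B$ be the smallest nonzero singular value of any $B_T$ with $|T|\le q$.

**Corollary 1.** *Assume (2) and $\varepsilon\le\varepsilon_0$. The following statements hold with probability at least $1-1/p$, for all replacements.*

*(a) If $\tau>0$, $\tau\ge C\sigma$ and $n\ge C(k+\varepsilon^2\psi_\tau)\log p$, then $\hat B$ selects every relevant predictor and $\|\hat B-B\|_{\rm op}<\tau$.*

*(b) Suppose that $\sigma=0$, that the nonzero rows of $B$ are in general position, and that*

$$n\ge C\Big(k+\frac{\varepsilon^2k^2}{q}\Big)\log p .$$

*Run the procedure with $\tau=1,\frac12,\frac14,\dots$ until its last candidate $B^+$ fits $h$ observations exactly. This happens at the latest when $\tau\le\tau_B$, and then $B^+=B$.*

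In (b), the conditioning of $B$ affects only the number of rounds, through a polynomial in its logarithm. Applying the methods of Section 1 to each response separately gives a guarantee only for $n$ of order $k^2$ when $\varepsilon$ is constant. Corollary 1 needs order $k\log p$ as soon as $q\ge\varepsilon^2k$.

## 4. A COMPUTATIONAL LOWER BOUND

With unlimited computation, the first term of (4) is unnecessary. Minimizing $\operatorname{tr}Q$ over all states gives an error of at most $C\sigma$, by inequality (11) in the Appendix. Any matching lower bound must therefore be computational.

We use the statistical query model of Feldman et al. (2017). An algorithm adaptively submits functions $f$ with values in $[0,1]$. If $Pf$ denotes the mean of $f$ under the data distribution, the oracle $\mathrm{VSTAT}(n)$ may return any number within

$$\max\Big\{\frac1n,\sqrt{\frac{Pf(1-Pf)}{n}}\Big\}$$

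of $Pf$. This represents the accuracy of an average of $n$ observations.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge1$ be an integer, $0<\varepsilon\le1/2$, $k\le\min(n,p^{1/4})$, and*

$$nq\le\frac{c\,\varepsilon^2k^2}{(\gamma\log p)^3}. \tag{5}$$

*Take independent $X\sim N(0,I_p)$ and $e\sim N(0,p^{-1/2}I_q)$. There are a prior on $B$, and a normal contaminating distribution of weight $\varepsilon$ for each $B$, such that:*

*(a) every $B$ has $k$ nonzero rows in general position, and $\omega\le Ck(\log p/q)^{1/2}$;*

*(b) for some valid $\mathrm{VSTAT}(n)$ oracle, every randomized algorithm making at most $p^\gamma$ queries returns an estimate with $\operatorname{rank}_{1/2}(\hat B-B)=q$, with probability at least $1-5p^{-1/2}$.*

Here $E|e|^2\le p^{-1/4}$, so the second term of (4) is negligible at $\tau=1/2$. Responses that are identically zero can be appended. Hence, for any number $q$ of responses, an error rank of

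$$\min\Big\{q,\Big\lfloor \frac{c\,\varepsilon^2k^2}{n(\gamma\log p)^3}\Big\rfloor\Big\}$$

is unavoidable in this model. For fixed $\gamma$, this matches (4) up to logarithmic factors.

By (a), Theorem 1 succeeds on the same matrices with $\varepsilon^2k^2/q$ observations, up to logarithmic factors, provided $\varepsilon$ is small. The two bounds thus agree on the gain from $q$ responses.

The proof follows the moment-matching approach of Diakonikolas, Kane, & Stewart (2017) and Diakonikolas, Kong, & Stewart (2019). The outliers cancel the covariance between predictors and responses. They also preserve the variance of every predictor, which is needed to obtain the correct power of $q$.

## 5. CONCLUSIONS

Depth weighting followed by Mahalanobis re-weighting can give robust sparse regression when the depth is adapted to the coordinates and to the fit. Under our design assumptions, the quadratic cost of outliers is shared between the sample size and the rank of the error. Responses in general position can therefore take the place of observations.

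The constant $\varepsilon_0$ is small, and we do not claim a breakdown point of one half. The lower bound concerns statistical query algorithms and uses positive noise. It does not exclude algebraic methods that exploit exactly noiseless data.

## APPENDIX

**Proof of Proposition 1.** Let $i$ and $j$ index the largest and second largest weights of the clean sample. Let $\Pi$ project onto the span of $\{x_l:l\ne i\}$. Replace $x_i$ by

$$x'=\Pi x_i+|x_i-\Pi x_i|\,\frac{\beta-\Pi\beta}{|\beta-\Pi\beta|}.$$

All inner products are unchanged, and hence so are the weights.

Put $\bar y=\max_l|y_l|$. Comparison with $(\alpha,b)=(y_i,0)$ bounds the weighted residual sum of squares of any minimizer by $4n\bar y^2w_j$. Its residuals at $i$ and $j$ are thus at most $2\sqrt n\,\bar y$ in absolute value. It follows that

$$|b^\top(x'-x_j)|\le6\sqrt n\,\bar y=o_P(\sqrt p).$$

Uniformly in $i\ne j$, chi-squared tail bounds give $|\Pi x_i|^2=O_P(n)$, $|x_i|^2=p\{1+o_P(1)\}$ and $|x'-x_j|^2=|x_i-x_j|^2=2p\{1+o_P(1)\}$. Projection onto the span of the whole clean sample shows that $|\Pi\beta|^2=O_P(n/p)$. Therefore $\beta^\top(x'-x_j)=\sqrt p\{1+o_P(1)\}$. Apply the Cauchy–Schwarz inequality to $(\beta-b)^\top(x'-x_j)$. □

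For the next lemma, put $F(A)=n^{-1}\sum_{i=1}^n(|e_i-A^\top x_i^\circ|-|e_i|)$.

**Lemma 1.** *Assume (2) and $n\ge\log p$. There are an absolute constant $K\ge1$ and a constant $c_1\in(0,1]$, depending on $\kappa$, such that $E|A^\top X|\ge c_1\|A\|_F$ for all $A$, and the following hold.*

*(a) Let the errors be i.i.d. and independent of the predictors, and fix $R>0$. With probability at least $1-1/(3p)$, $|F(A)-EF(A)|\le K\eta R$ whenever $\|A\|_{2,1}\le R$.*

*(b) With probability at least $1-1/p$, for all $M\succeq0$ and all matrices $A$ with $p$ rows,*

$$\begin{aligned}
n^{-1}\textstyle\sum_i x_i^{\circ\top}Mx_i^\circ&\le K(\operatorname{tr}M+\eta\|M\|_1),\\
n^{-1}\textstyle\sum_i|A^\top x_i^\circ|^2&\le K(\|A\|_F^2+\eta^2\|A\|_{2,1}^2),\\
n^{-1}\textstyle\sum_i|A^\top x_i^\circ|&\ge c_1\|A\|_F-K\eta\|A\|_{2,1}.
\end{aligned} \tag{6}$$

**Proof.** In this proof $C$ is absolute, and $g$ is an auxiliary standard normal vector. By (2) and Minkowski's inequality, $E|A^\top X|^2\ge\|A\|_F^2/\kappa$ and $E|A^\top X|^4\le C\|A\|_F^4$. Hölder's inequality gives the first assertion.

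(a) Let $Z_g(t)$ be the supremum, over vectors with $\|a\|_1\le t$, of the absolute centred average of $|g^\top e_i-a^\top x_i^\circ|-|g^\top e_i|$. Put $r=2\log p$, and let $\delta_i$ be independent random signs. For fixed $g$, symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$\|Z_g(t)\|_{L^r}\le4t\,\Big\|\max_j\Big|n^{-1}\sum_i\delta_ix_{ij}^\circ\Big|\Big\|_{L^r}\le Ct\eta .$$

The last step uses the sub-Gaussian bound in (2).

We have $|v|=(\pi/2)^{1/2}E_g|g^\top v|$. If $\|A\|_{2,1}\le R$, then $E_g\|Ag\|_1^4\le3R^4$, so $P_g(\|Ag\|_1>2^{j-1}R)\le3\cdot16^{1-j}$. Split according to the size of $\|Ag\|_1$ and apply Cauchy–Schwarz:

$$|F(A)-EF(A)|\le C\,E_gZ_g(\|Ag\|_1)\le C\sum_{j\ge0}4^{-j}\{E_gZ_g(2^jR)^2\}^{1/2}.$$

The right side does not depend on $A$. Since $r\ge2$, its $L^r$ norm is at most $C\eta R$. Markov's inequality proves (a).

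(b) The first inequality follows from $EXX^\top\preceq4I$ and Bernstein's inequality applied to the entries of the sample second moment matrix.

For the second, put $s=\min(p,\lfloor\eta^{-2}\rfloor)$. For each unit $v$, condition (2) gives $P\{\sum_i(v^\top x_i^\circ)^2>Cn\}\le2^ne^{-Cn/4}$. Take $1/4$-nets of the unit spheres on all supports of size $s$. Together they have at most $(9p)^s\le e^{3n}$ points. A union bound then shows that all $s\times s$ principal submatrices of the sample second moment matrix have bounded norm. Splitting a vector $a$ into blocks of $s$ entries in decreasing order of magnitude gives

$$\Big\{n^{-1}\sum_i(a^\top x_i^\circ)^2\Big\}^{1/2}\le C(|a|+\eta\|a\|_1).$$

Square this, set $a=Ag$, and average using $E\|Ag\|_1^2\le\|A\|_{2,1}^2$.

The third inequality follows from (a) with zero errors and homogeneity. It suffices to take $p$ columns, because all its terms depend only on $AA^\top$. For large $K$, each of the three inequalities fails with probability at most $1/(3p)$. □

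For the proofs of the upper bounds, we work on the event (6). Choose the constants so that

$$\sqrt{2K\varepsilon_0}\le c_1/40\quad\text{and}\quad5K\eta\sqrt k\le c_1/8 .$$

In particular, $2k\eta^2\le1$. If $u\in[0,1]^n$ and $\sum_i(1-u_i)\le2\varepsilon_0n$, then (6) and Cauchy–Schwarz give

$$n^{-1}\sum_iu_i|A^\top x_i^\circ|\ge\frac{c_1}2\|A\|_F-2K\eta\|A\|_{2,1}. \tag{7}$$

**Lemma 2.** *For any $J_0$ of size at most $k$, the output of Section 2.2 and its final set $J\supseteq J_0$ satisfy*

$$\|\tilde B-B\|_F^2\le C(\sigma^2+\varepsilon\eta\Gamma),\qquad\text{where }\Gamma=\|B_{J^c}B_{J^c}^\top\|_1 .$$

**Proof.** By (6), each pair in Step 2 satisfies $n^{-1}\sum_{i\in G}w_ix_i^\top Mx_i\le K\phi$. Each update therefore removes less weight from $G$ than from its complement. The total weight removed from $G$ is at most $\varepsilon n$. Thus $u_i=w_i1(i\in G)$ satisfies $\sum_i(1-u_i)\le2\varepsilon n$.

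Let $S$ be a set of $k$ rows containing the support of $B$. At the last pass, put

$$\Delta=\bar B-B,\qquad a=\|\Delta\|_F,\qquad t=\|\Delta_{S^c}\|_{2,1}.$$

Since $J_1$ indexes the longest rows, $\|\bar B_{J_1^c}\|_F\le a$ and $\|\bar B_{J_1^c}\|_{2,1}\le t$. The same bounds hold for $\bar B_{J^c}$. Also, $\tilde B$ vanishes outside $J$, so

$$\|B_{J^c}\|_F\le\|\tilde B-B\|_F\le2a. \tag{8}$$

Consider the seminorm $\|A\|_w=(n^{-1}\sum_iw_i|A^\top x_i|^2)^{1/2}$ and the decomposition

$$\Delta=\Delta_J+\bar B_{J^c}-B_{J^c}.$$

No test is violated at the last pass. Applying tests 2, 3 and 1 to the three terms, respectively, gives

$$\|\Delta\|_w\le\sqrt{2K}\,(5a+\eta t+\sqrt{\eta\Gamma}). \tag{9}$$

Now compare the objective (3) at $\bar B$ and at $B$. For $i\in G$, the difference in loss is at least $|\Delta^\top x_i|-2|e_i|$. For $i\notin G$ it is at least $-|\Delta^\top x_i|$, and these terms together contribute at least $-\sqrt\varepsilon\|\Delta\|_w$. The difference in penalty is at least $3K\eta(t-\sqrt k\,a)$. By (7) and (9),

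$$0\ge\frac{c_1}2a-2K\eta(t+\sqrt k\,a)-2\sigma-\sqrt{2K\varepsilon}\,(5a+\eta t+\sqrt{\eta\Gamma})+3K\eta(t-\sqrt k\,a).$$

The coefficient of $t$ is nonnegative, and that of $a$ is at least $c_1/4$. Hence $c_1a/4\le2\sigma+(2K\varepsilon\eta\Gamma)^{1/2}$, and (8) completes the proof. □

**Proof of Theorem 1.** (a) By the definition of $\omega$ and (8), $\Gamma\le\omega\|B_{J^c}\|_F^2\le\omega\|\tilde B-B\|_F^2$. The condition on $n$ makes $\varepsilon\eta\omega$ small, so this term can be absorbed in Lemma 2.

(b) We first bound $EF$ from below. For a standard normal scalar $Z$ and $s\ge0$,

$$E|sZ-z|\ge\sqrt{2/\pi}\,(s^2+z^2)^{1/2}.$$

It is enough to check this for $s=1$ and $z\ge0$. The difference vanishes at zero, and its derivative is a positive multiple of $\int_0^z\{e^{-u^2/2}-(1+u^2)^{-3/2}\}\,du$. The integrand changes sign once, from positive to negative. Its total integral is $\sqrt{\pi/2}-1>0$, so the derivative is nonnegative.

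Apply this inequality to $g^\top(\zeta\xi-A^\top X)$, and then use Jensen's inequality over $(g,X)$. With $\bar s=E|\xi|\le(\operatorname{tr}\Sigma_e)^{1/2}$, we obtain

$$E\big(|\zeta\xi-A^\top X|\ \big|\ \zeta\big)\ge\{\zeta^2\bar s^2+(2/\pi)c_1^2\|A\|_F^2\}^{1/2}.$$

Subtract $\zeta\bar s$, which is at most $\sigma_0$ with probability at least $1/2$. This gives $EF(A)\ge c_2\|A\|_F^2/\sigma_0$ for $\|A\|_F\le\sigma_0$, where $c_2>0$ depends only on $\kappa$.

Put $\rho^2=k\eta^2+\varepsilon+\varepsilon\omega\eta$, and let $A=s\Delta$ with $0\le s\le1$. By convexity, the objective at $B+A$ does not exceed that at $B$. The difference in weighted loss is at least

$$F(A)-\sqrt{2K\varepsilon}\,(\|A\|_F+\eta\|A\|_{2,1})-\sqrt\varepsilon\|A\|_w .$$

The difference in penalty is at least $3K\eta(\|A\|_{2,1}-2\sqrt k\|A\|_F)$. Multiplying (9) by $s$ and using $\Gamma\le4\omega a^2$, we find an absolute constant $C_1$ such that

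$$F(A)+2K\eta\|A\|_{2,1}\le C_1\rho\|A\|_F. \tag{10}$$

Set $a_*=4C_1\rho\sigma_0/c_2$ and $R=2C_1\rho a_*/(K\eta)$. For suitable $\varepsilon_0$ and $C$, we have $a_*\le\sigma_0$. Choose the largest $s\le1$ for which $\|A\|_F\le a_*$ and $\|A\|_{2,1}\le R$. On the event of Lemma 1(a), inequality (10) yields

$$\frac{c_2}{\sigma_0}\|A\|_F^2+2K\eta\|A\|_{2,1}\le K\eta R+C_1\rho a_*=\frac32K\eta R=\frac{3c_2a_*^2}{4\sigma_0}.$$

Both constraints are therefore strict, so $s=1$. By (8), $\|\tilde B-B\|_F\le2a_*$. □

**Proof of Theorem 2.** Write $d=\operatorname{tr}(QV^{-1})$ and $d^+=\operatorname{tr}(Q^+V^{-1})$. By concavity, an accepted update changes $\log\det V$ by at most $d^+-d\le-\nu$. The quantity $\log\det(V/\tau^2)$ is nonnegative and at most $q\log(1+\operatorname{tr}Q/\tau^2)$. Since $|G|\ge h$, the initial state has $\operatorname{tr}Q\le n^{-1}\sum_{i\in G}|y_i|^2$. This proves the bound on the number of rounds.

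For any state, put $\Delta=\hat B-B$. For $z\in\mathbb R^q$, the vector $\Delta z$ has at most $2k$ nonzero entries. Apply (7) to this vector, with $u$ the indicator of $H\cap G$. Cauchy–Schwarz gives

$$(c_1/4)^2|\Delta z|^2\le n^{-1}\sum_{i\in H\cap G}(z^\top\Delta^\top x_i)^2 .$$

On $G$ we have $\Delta^\top x_i=e_i-r_i$. With $C_2=32/c_1^2$, it follows that

$$\Delta^\top\Delta\preceq C_2(Q+Q_e). \tag{11}$$

Put $W=V^{-1/2}$ and $s=\sigma^2/\tau^2$. The matrices $WQW$ and $WQ_eW$ have eigenvalues in $[0,1]$, and their traces are at most $d$ and $s$. Their Frobenius norms are therefore at most $\sqrt d$ and $\sqrt s$.

Consider the last round. The transformed data have coefficient matrix $BW$ and errors $We_i$. The set $J$ of Lemma 2 contains the support of $\hat B$. Thus $B_{J^c}=-\Delta_{J^c}$, and this matrix has at most $m$ nonzero rows. The Frobenius norm is monotone on positive semidefinite matrices, so (11) gives

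$$\Gamma=\|B_{J^c}W^2B_{J^c}^\top\|_1\le m\|WB_{J^c}^\top B_{J^c}W\|_F\le m\|W\Delta^\top\Delta W\|_F\le C_2m(\sqrt d+\sqrt s).$$

By Lemma 2,

$$\|(B^+-B)W\|_F^2\le C\{s+\varepsilon\eta m(\sqrt d+\sqrt s)\}. \tag{12}$$

The choice of $H^+$, the bound $|G|\ge h$ and the second inequality of (6) give

$$d^+\le n^{-1}\sum_{i\in G}|Wr_i^+|^2\le2s+4K\|(B^+-B)W\|_F^2\le\frac d2+C(s+\varepsilon^2\eta^2m^2).$$

The stopping rule says that $d<d^++\nu$. Hence $d\le C(s+\varepsilon^2\eta^2m^2)+2\nu$.

Let $f(\lambda)=\lambda/(\lambda+\tau^2)$. This function is increasing, and $f(C_2\lambda)\le C_2f(\lambda)$. By (11),

$$\tfrac12\operatorname{rank}_\tau(\Delta)\le\operatorname{tr}f(\Delta^\top\Delta)\le C_2\operatorname{tr}f(Q+Q_e)\le C_2\operatorname{tr}\{(Q+Q_e)V^{-1}\}\le C_2(d+s).$$

Take $\nu=1/(8C_2)$. Then $\operatorname{rank}_\tau(\Delta)\le C(s+\varepsilon^2\eta^2m^2)+1/2$. The left side is an integer, so doubling $C$ removes the term $1/2$. □

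**Proof of Corollary 1.** (a) Let $T$ be the set of $m$ missed rows, and put $N=\operatorname{rank}_\tau(\hat B-B)$. Deleting rows cannot increase singular values, so $N\ge\operatorname{rank}_\tau(B_T)\ge m^2/\psi_\tau$. For large constants, (4) then gives $N\le N/2+1/4$. Hence $N=0$ and $m=0$.

(b) For $\tau\le\tau_B$, every set $T$ of nonzero rows has $\operatorname{rank}_\tau(B_T)=\min(|T|,q)$. Thus $\psi_\tau\le\max(k,k^2/q)$. Part (a) gives $m=0$, and (12) gives $B^+=B$. For any $\tau$, a candidate that fits $h$ observations exactly equals $B$, by (11) with $Q=Q_e=0$. □

**Proof of Theorem 3.** All constants in this proof are absolute. Since $n\ge k$, condition (5) implies

$$q(\gamma\log p)^3\le c\,\varepsilon^2k\quad\text{and}\quad n\le p. \tag{13}$$

Taking $c$ small also forces $p\ge e^8$. We repeatedly use the fact that a coordinate of a uniform unit vector in $\mathbb R^r$ exceeds $z$ in absolute value with probability at most $2e^{-rz^2/2}$.

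*The prior.* There is a $k\times q$ matrix $U$ with orthonormal columns whose rows $u_j$ are in general position and satisfy, for $i\ne j$,

$$|u_j|^2\le\ell:=\frac{Cq\log p}{k},\qquad|u_i^\top u_j|\le C|u_i|\sqrt{\frac{\log p}k},\qquad\frac{|u_i^\top u_j|}{|u_i||u_j|}\le C\sqrt{\frac{\log p}q}. \tag{14}$$

Indeed, a uniformly distributed $U$ has these properties with high probability. The first bound follows entry by entry. For the second, the off-diagonal part of row $i$ of $UU^\top$ has length at most $|u_i|$ and a uniform direction. The third is trivial if $q\le C\log p$. Otherwise it follows from the second, since $P\{|u_j|^2\le q/(4k)\}\le e^{-q/4}$ (Dasgupta & Gupta, 2003, Lemma 2.2).

Fix such a $U$ and put $\varsigma=p^{-1/4}$. Let $\Omega$ be a uniform orthogonal $q\times q$ matrix. Form $B$ by placing the rows of $(1-\varsigma^2)^{1/2}U\Omega$ on a uniformly chosen set $S$ of $k$ predictors. Then (a) follows from (14), and the clean response is $N(0,I_q)$.

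*The contamination.* Put

$$\theta=\frac{1-\varepsilon}\varepsilon,\qquad t_0=48\gamma,\qquad\mu=\frac{C\sqrt{\gamma q}\,(\log p)^{3/2}}k .$$

By (13), both $\theta^2\ell(t_0+\log p)$ and $\theta^2t_0\mu$ can be made smaller than any given constant by decreasing $c$.

An outlier has $y\sim N(0,I_q)$. Given $y$, its predictors are independent, with

$$x_j\sim N(-\theta b_j^\top y,\ 1-\theta^2|b_j|^2).$$

Let $P_B$ be the contaminated distribution. Let $L_B$ be its density relative to $P_0=N(0,I_{q+p})$, and write $E_0$ for expectation under $P_0$. Define

$$\tilde L_B=L_B\,1\{\max_j\theta|b_j^\top y|\le1\}.$$

The mass removed is at most $2k\exp\{-1/(2\theta^2\ell)\}\le p^{-2}$.

*A bound for all pairs.* Draw $B$ and $B'$ independently, and put $T=S\cap S'$ and $t=|T|$. In $E_0L_BL_{B'}$ and $E_0\tilde L_B\tilde L_{B'}$, the predictors outside $T$ integrate out. Only the marginal laws of $(y,x_T)$ matter.

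Given $y$, each mixture component of $x_T$ is normal, with covariance between $\varsigma^2I$ and $I$. On the truncation event, its mean has squared length at most $t$. The squared $L^2$ norm of the density of $N(z,v)$ relative to $N(0,1)$ is $\{v(2-v)\}^{-1/2}e^{z^2/(2-v)}$. Diagonalization, convexity and Cauchy–Schwarz now give

$$E_0\tilde L_B\tilde L_{B'}\le(e/\varsigma)^t\le p^{3t/8}. \tag{15}$$

Call the pair *regular* if $t\le t_0$ and $|b_i^\top b_j'|\le\mu$ for all $i,j$. We have $P(t\ge j)\le(k^2/p)^j\le p^{-j/2}$. The random rotations ensure that the condition on inner products fails with probability at most $p^{-t_0}$, if the constant in $\mu$ is large. Let $Z$ equal $p^{3t/8}$ on irregular pairs and zero otherwise. Then

$$EZ\le\sum_{j>t_0}p^{-j/8}+p^{-5t_0/8}\le2p^{-6\gamma}. \tag{16}$$

*Regular pairs.* Let $\Phi$ and $\Phi'$ be the $t\times q$ matrices formed by the rows of $B$ and $B'$ in $T$. Each component of $(y,x_T)$ under $P_B$ is $N(0,I+A)$, where

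$$A=\begin{pmatrix}0&a\Phi^\top\\ a\Phi&N\end{pmatrix}.$$

For the clean component, $a=1$ and $N=0$. For the outliers, $a=-\theta$ and $N$ is the off-diagonal part of $\theta^2\Phi\Phi^\top$. Define $A'$, $a'$ and $N'$ in the same way for a component of $P_{B'}$.

Since $\theta^2t_0\ell$ is small, $A$ and $A'$ have operator norms below one. A Gaussian integral shows that the two component densities have inner product $\det(I-AA')^{-1/2}$ in $L^2(P_0)$. Put $\Lambda=aa'\Phi\Phi'^\top$. Factor $\operatorname{diag}(a\Phi^\top,I)$ out of $AA'$ on the left, and use $\det(I-M_1M_2)=\det(I-M_2M_1)$. This gives

$$\det(I-AA')=\det\begin{pmatrix}I-\Lambda^\top&-N'\\-N\Lambda^\top&I-\Lambda-NN'\end{pmatrix}=\det\begin{pmatrix}I-\Lambda^\top&-N'\\-N&I-\Lambda\end{pmatrix}.$$

The second equality subtracts $N$ times the first block row from the second. Taking a Schur complement, we obtain

$$\det(I-AA')=\det(I-\Lambda)^2\det\{I-(I-\Lambda)^{-1}N(I-\Lambda^\top)^{-1}N'\}.$$

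By regularity, $|\operatorname{tr}\Lambda|$ and $\|\Lambda\|_F$ are at most $|aa'|t_0\mu$. By (14), $\|N\|_F\le a^2t_0\mu$ and $\|N'\|_F\le a'^2t_0\mu$. All these quantities are small. The logarithm of the determinant is therefore $-2\operatorname{tr}\Lambda+O(\|\Lambda\|_F^2+\|N\|_F\|N'\|_F)$, and

$$\det(I-AA')^{-1/2}\le1+aa'\operatorname{tr}(\Phi\Phi'^\top)+Ca^2a'^2t_0^2\mu^2 .$$

Under the mixture weights, $a$ has mean zero and second moment $\theta$. Averaging gives $E_0L_BL_{B'}\le1+C\theta^2t_0^2\mu^2$.

Combine this with $\tilde L_B\le L_B$, inequality (15) and condition (5). For every pair,

$$E_0(\tilde L_B-1)(\tilde L_{B'}-1)\le\frac{Cq(\gamma\log p)^3}{\varepsilon^2k^2}+\frac2{p^2}+Z\le\frac1{16n}+Z. \tag{17}$$

*The queries.* The oracle answers $P_0f$ whenever this is permitted, and $P_Bf$ otherwise. Fix $f$, suppose that $P_0f$ is not permitted, and put $\delta=|P_Bf-P_0f|$. Then $\delta>1/n$ and

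$$\operatorname{Var}_0f\le P_0f(1-P_0f)\le P_Bf(1-P_Bf)+\delta\le2n\delta^2 .$$

Truncation changes the mean of $f-P_0f$ by at most $p^{-2}<\delta/2$. Therefore

$$|E_0(\tilde L_B-1)(f-P_0f)|\ge\delta/2\ge\{\operatorname{Var}_0f/(8n)\}^{1/2},$$

and in particular $\operatorname{Var}_0f>0$.

Let $\mathcal B$ be the set of such $B$ for which this inner product has a given sign, and let $w$ be its prior mass. Integrate over $\mathcal B$ and apply Cauchy–Schwarz, followed by (16) and (17):

$$\frac{w^2}{8n}\le\frac{w^2}{16n}+2p^{-6\gamma}.$$

Since $n\le p$, it follows that $w\le6p^{-\gamma-3/2}$.

Fix the internal randomness of the algorithm, and run it with every answer equal to $P_0f$. Its queries and its output $\hat B_0$ do not depend on $B$. By a union bound over the queries and the two signs, the actual run coincides with this one except with probability $12p^{-3/2}$.

Finally, let $\Pi$ project onto the column space of $\hat B_0$. Then $\|\Pi B\|_{\rm op}^2\le\sum_{j\in S}\Pi_{jj}$, whose mean is at most $kq/p\le p^{-1/2}$. Except with probability $4p^{-1/2}$, every unit vector $z$ therefore satisfies

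$$|(\hat B_0-B)z|^2\ge|(I-\Pi)Bz|^2\ge1-\varsigma^2-\tfrac14\ge\tfrac14 .$$

All $q$ singular values of the error are then at least $1/2$. The two exceptional probabilities sum to at most $5p^{-1/2}$. □
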